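# The Least Distortion of a Spherical Embedding of Nominal Data with the Hamming Metric

Claude

*Autonomous unpublished manuscript*

**Abstract** Records of $s\ge2$ nominal attributes, with domains of sizes $a_1,\dots,a_s\ge2$, form a Hamming metric space. We find the exact least distortion of embedding this space into a sphere of any dimension with the geodesic metric. It equals $\max_{1\le j\le s} j\arccos(1-1/R)/\arccos(1-j/R)$, where $R=\sum(1-1/a_i)$. The optimal embedding is unique up to isometry: it is the centered and normalized indicator coding. Its distortion is always less than $0.943\sqrt s$, while the earlier estimate for arbitrary domains exceeds $1.02\sqrt s$. The previously used embedding is optimal only when all the domains have the same size.

## 1 Introduction

To apply the k-means algorithm to nominal data, one embeds the records into a space where centroids can be computed. Let the records form the set $A=A_1\times\dots\times A_s$ with the Hamming metric, where $s\ge2$ and $|A_i|=a_i\ge2$. Denisiuk and Grabowski [3] proposed to use a sphere. They placed each domain on a regular simplex, gave all the simplices the same radius, and estimated the distortion by

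$$\frac1\lambda\sqrt{2\,\frac{a_{\min}}{a_{\min}-1}\,\frac{a_{\max}-1}{a_{\max}}}\,\sqrt s,\qquad \lambda=1.3800\ldots \tag{1}$$

For binary domains they gave a smaller estimate, $\lambda^{-1}\sqrt s$, which needs a slight correction (Sect. 6). Their later paper [4] replaces the geodesic distance by the quadrance. We keep the geodesic distance.

The corresponding Euclidean problem is solved. By Enflo's theorem [7] the least distortion is $\sqrt s$ (Sect. 3), and (1) is always larger than this. Vallentin [10], Cioabă et al. [2] and Kurihara [8] extended the spectral approach to distance-regular graphs, and [8] gives the least Euclidean distortion of every such graph. These arguments use the fact that a Euclidean embedding can be rescaled. On a sphere the distortion depends on the scale, so a lower bound has to cover all scales. We know of no earlier sharp lower bound for spherical embeddings of general Hamming spaces.

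In Sect. 4 we prove that the least distortion of $A$ in a sphere is

$$\Delta=\max_{1\le j\le s}\frac{j\arccos(1-1/R)}{\arccos(1-j/R)},\qquad R=\sum_{i=1}^s\Big(1-\frac1{a_i}\Big). \tag{2}$$

This value is attained by the centered indicator coding, in the same dimension as in [3] (Theorem 2). The coding itself is folklore. Our main result is that every embedding not congruent to it, into a sphere of any dimension, has strictly larger distortion (Theorem 3). The proof rests on a family of inequalities for spherical configurations (Lemma 2), whose analysis is completed in Sect. 5. In Sect. 6 we compare (1) and (2) on examples.

## 2 Technical Preliminaries

This section fixes the notation and collects some properties of elementary functions.

**Definition 1** For $n,n'\in A$ let $d(n,n')=|\{i: n_i\ne n'_i\}|$. A pair at distance 1 is called an *edge*.

**Definition 2** A mapping $f$ from $A$ to a metric space $(M,d')$ has distortion at most $c$ if, for some $\mu>0$ and all $n,n'$,
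$$\mu\, d(n,n')\le d'(f(n),f(n'))\le c\mu\, d(n,n').$$
The least such $c$ is the *distortion* of $f$.

Neither the normalization of $d$ nor the radius of the sphere affects the distortion. We use unit spheres with the distance $\arccos\langle y,y'\rangle$.

Throughout, $s\ge2$ and $2\le a_1\le\dots\le a_s$. We call $(a_1,\dots,a_s)$ the *type* of $A$, and call $A$ a *cube* if $a_s=2$. Put
$$b_i=\frac1{a_i-1},\qquad b=b_s,\qquad p_i=1-\frac1{a_i}=\frac1{1+b_i},\qquad q=\sum_i(a_i-1).$$
Then $R=\sum p_i$ and $s/2\le R<s$. Further, let
$$\theta_j=\arccos(1-j/R),\qquad m=\min_{1\le j\le s}\theta_j/j,$$
so that $\Delta=\theta_1/m$. Let $k$ be the largest index with $\theta_k=km$.

**Lemma 1**

(a) *For $0<u<v$ the ratio $\sin vt/\sin ut$ strictly decreases on $(0,\pi/v]$. For $i<j$ the ratio $\theta_i/\theta_j$ strictly increases with the real parameter $R$.*

(b) *The function $\psi(x)=x/(1-\cos x)$ strictly decreases on $(0,x^*]$ and strictly increases on $[x^*,\pi]$, where $x^*=2.3311\ldots$ Here $t^*:=1-\cos x^*=1.689\ldots$ and $\lambda:=\psi(x^*)=1.3800\ldots$*

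(c) *The function $T(x)=-x\tan x$ satisfies $T'(x)\le\frac12-x<0$ on $(\pi/2,\pi]$, and $T(\xi)=2$ for $\xi=2.4587\ldots$ The function $g(x)=-x^{-2}\cos x$ strictly increases on $(0,\xi]$ and strictly decreases on $[\xi,\pi]$. Moreover, $\xi>3\pi/4$ and $|\cos\xi|=0.7757\ldots$*

*Proof* Both parts of (a) follow by logarithmic differentiation. For the first, $x\cot x$ decreases. For the second, $d\log\theta_j/d\log R=-\tan(\theta_j/2)/\theta_j$, which decreases with $\theta_j$. The derivative $\psi'$ has the sign of $\tan(x/2)-x$. Finally, $T'=-(x+\sin x\cos x)/\cos^2x$ and $g'=(x\sin x+2\cos x)/x^3$. ∎

Since $\theta_j/j=\psi(\theta_j)/R$, part (b) gives
$$Rm\ge\lambda,\qquad k-1<1.69R,\qquad\text{and}\qquad k+1>1.68R\ \text{ if } k<s. \tag{3}$$

## 3 Euclidean Embedding of the Hamming Metric

We recall the Euclidean result with its standard spectral proof, because the same formulas are needed on the sphere.

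Every $f:A\to\mathbb R^N$ has an orthogonal decomposition $f=\sum_{S\subset\{1,\dots,s\}}f_S$ with respect to the uniform measure [6]. The function $f_S$ depends only on the coordinates in $S$ and has zero mean in each of them. Put $w_S=\mathbb E\|f_S\|^2$.

Let $K(D)$ be the mean of $\langle f(n),f(n')\rangle$ over the pairs that differ exactly in the set $D$ of coordinates. Averaging over the other $a_i-1$ values of the $i$th coordinate fixes $f_S$ if $i\notin S$, and multiplies it by $-b_i$ if $i\in S$. Hence
$$K(D)=\sum_S w_S\prod_{i\in S\cap D}(-b_i),\qquad K(\emptyset)-K(\{i\})=\frac1{p_i}\sum_{S\ni i}w_S. \tag{4}$$
For any set $I$ we have $1-\prod_{I}(-b_i)\le\sum_{I}(1+b_i)$, with equality exactly when $|I|\le1$. Therefore
$$K(\emptyset)-K(D)\le\sum_{i\in D}\big(K(\emptyset)-K(\{i\})\big), \tag{5}$$
and equality forces $w_S=0$ whenever $|S\cap D|\ge2$.

**Theorem 1** (cf. [7, 10]) *The least Euclidean distortion of $A$ is $\sqrt s$.*

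Indeed, (5) with $D=\{1,\dots,s\}$ gives $(s\mu)^2\le s(c\mu)^2$, and the indicator coding has distortion $\sqrt s$.

## 4 Spherical Embedding of the Hamming Metric

In this section we define the embedding, compute its distortion, and prove that it is the only optimal one. For $u\in A_i$ let $\mathbf e_u\in\mathbb R^{A_i}$ be the indicator vector, and let $\mathbf 1$ be the vector of ones. Put
$$\Phi(n)=R^{-1/2}\big(\mathbf e_{n_1}-a_1^{-1}\mathbf 1,\ \dots,\ \mathbf e_{n_s}-a_s^{-1}\mathbf 1\big).$$

**Theorem 2** *The mapping $\Phi$ embeds $A$ into $\mathbb S^{q-1}$ with distortion $\Delta$.*

*Proof* The $i$th block lies in a subspace of dimension $a_i-1$, and $\langle\Phi(n),\Phi(n')\rangle=1-d(n,n')/R$. So the images are unit vectors, and the Hamming distance $j$ becomes the angle $\theta_j$. By the triangle inequality $\theta_j\le j\theta_1$. Thus the largest ratio of distances is $\theta_1$ and the smallest is $m$. ∎

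The inequality $\theta_2\le2\theta_1$ also shows that $k\ge2$. Hence $\Delta=k\theta_1/\theta_k<k\le s$.

Inequality (5) will exclude embeddings of smaller scale than $\Phi$. For larger scales we need inequalities that use the radius of the sphere. Put $R_\beta=(1+\beta)R$.

**Definition 3** A pair $(j,\beta)$, with an integer $j\le s$ and $0\le\beta\le b$, is *admissible* if
$$s-j\le\tfrac34(s-R_\beta).$$
For the types $(2,2,2,a)$ with $a\ge4$, the *exceptional* pair $(3,b)$ is also called admissible.

Since $s-R_\beta=\sum p_i(b_i-\beta)\ge0$, every pair $(s,\beta)$ is admissible. Every admissible pair has $j\ge R_\beta$.

**Lemma 2** *Let $f$ map $A$ into a unit sphere, with $1-\langle f(n),f(n')\rangle\le e$ on every edge. If $(j,\beta)$ is admissible, then some $n,n'$ with $d(n,n')=j$ satisfy*
$$-\langle f(n),f(n')\rangle\le\beta+(j-R_\beta)e.$$

For equal domains this is related to the bounds on the smallest eigenvalues of Hamming graphs in [1], which we do not use.

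*Proof* Put $u_i=b_i-\beta\in[0,1]$ and $\gamma=(s-j)/(s-R_\beta)\le1$, with $\gamma=0$ if $j=s$. The numbers $z_i=\gamma p_iu_i$ lie in $[0,p_ib_i]$ and sum to the integer $s-j$. Pivotal sampling [5, 9] gives a random vector $Z\in\{0,1\}^s$ with
$$\sum Z_i=s-j,\qquad \mathbb EZ_i=z_i,\qquad \mathbb EZ_iZ_l\le z_iz_l\quad(i\ne l).$$
Let $D=\{i:Z_i=0\}$, so that $|D|=j$. The variable $\chi_i=-b_i+Z_i/p_i$ equals $-b_i$ for $i\in D$ and 1 otherwise. Put $y_i=-\mathbb E\chi_i=\beta+(1-\gamma)u_i\in[0,1]$. We claim that for every $S$
$$-\mathbb E\prod_{i\in S}\chi_i\le\beta+(1-\gamma)\sum_{i\in S}u_i. \tag{6}$$

This is clear for $|S|\le1$. Suppose that $\gamma\le3/4$, and denote the elements of $S$ by $1,2,\dots$

If $|S|=2$, expand the product and use $\mathbb EZ_1Z_2\ge0$:
$$-\mathbb E\chi_1\chi_2\le\gamma^2u_1u_2-y_1y_2\le(2\gamma-1)u_1u_2\le\tfrac14(u_1+u_2).$$

If $|S|=3$, use $\mathbb EZ_iZ_l\le z_iz_l$ and $\mathbb EZ_1Z_2Z_3\ge0$:
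$$-\mathbb E\chi_1\chi_2\chi_3\le y_1y_2y_3+\gamma^3u_1u_2u_3\le y_1+\tfrac14(u_2+u_3).$$

If $|S|\ge4$, note that $|\chi_i|\le1$ and $\mathbb E\chi_i^2=b_i^2+z_i(1-b_i^2)\le b_i$. Hence
$$\mathbb E\Big|\prod_{S}\chi_i\Big|\le\frac14\sum_{i=1}^4\mathbb E\chi_i^4\le\beta+\frac14\sum_{i=1}^4u_i.$$

As $1-\gamma\ge1/4$, this proves (6) in all three cases.

For the exceptional pair, $z=(\frac13,\frac13,\frac13,0)$. If $S$ contains the last coordinate, the product has modulus at most $b$. Otherwise the left side of (6) is $\frac13,\frac13,-1$ for $|S|=1,2,3$, while the right side is at least $y_1=\frac13$. So (6) holds here too.

Multiply (6) by $w_S$ and sum over $S$. We have $\sum w_S=1$, and $\sum_{S\ni i}w_S\le p_ie$ by (4). Therefore
$$-\mathbb EK(D)\le\beta+(1-\gamma)e\sum p_iu_i=\beta+(j-R_\beta)e.$$
The left side is an average of $-\langle f(n),f(n')\rangle$ over pairs at distance $j$. ∎

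For $0<\mu\le\pi/s$ define
$$\varepsilon(\mu)=1-\cos\Delta\mu,\qquad F_{j,\beta}(\mu)=-\cos j\mu-\beta-(j-R_\beta)\,\varepsilon(\mu).$$

**Lemma 3** *For every $\mu_0\in(m,\pi/s]$ there is an admissible pair with $F_{j,\beta}(\mu_0)>0$.*

The proof is given in Sect. 5. Now we can prove the main result.

**Theorem 3** *Let $s\ge2$ and $a_1,\dots,a_s\ge2$. Every embedding $f$ of $A$ into a unit sphere of any dimension has distortion at least $\Delta$. Equality holds if and only if $f$ is the composition of $\Phi$ with a linear isometry.*

*Proof* Suppose that $f$ satisfies Definition 2 with $c=\Delta$ and $\mu=\mu_0$. It suffices to show that $f$ and $\Phi$ have the same Gram matrix. Spherical distances do not exceed $\pi$, so $\mu_0\le\pi/s$. On every edge $1-\langle f(n),f(n')\rangle\le\varepsilon(\mu_0)$, and every pair at distance $j$ has inner product at most $\cos j\mu_0$.

By Lemma 2, $F_{j,\beta}(\mu_0)\le0$ for all admissible pairs. Lemma 3 then gives $\mu_0\le m$.

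On the other hand, by (5), every set $D$ of size $k$ satisfies
$$1-\cos k\mu_0\le1-K(D)\le\sum_{i\in D}\big(1-K(\{i\})\big)\le k\,\varepsilon(\mu_0). \tag{7}$$
By Lemma 1(a) the ratio $(1-\cos k\mu)/\varepsilon(\mu)$ strictly decreases, and at $\mu=m$ it equals $k$. Hence $\mu_0=m$, and all the inequalities in (7) are equalities, with $\varepsilon(m)=1/R$.

Since $k\ge2$ and $D$ is arbitrary, $w_S=0$ for $|S|\ge2$. By (4), $w_{\{i\}}=p_i/R$. These weights sum to 1, so $w_\emptyset=0$. Thus $f(n)=\sum f_i(n_i)$, where each $f_i$ has zero mean.

The squared Euclidean length of an edge is at most $2/R$. Its mean in each direction is $2/R$, so all the edges have this squared length. Thus $f_i(A_i)$ is a regular simplex centered at the origin, congruent to the $i$th block of $\Phi$.

Finally, the $\{i,l\}$-component of the constant function $\|f\|^2$ is $2\langle f_i(n_i),f_l(n_l)\rangle$. It must vanish, so the simplices are mutually orthogonal. The Gram matrices of $f$ and $\Phi$ therefore coincide. ∎

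**Corollary 1** *The least spherical distortion has the following properties.*

(i) *If $s\le t^*R$, in particular if no attribute is binary, then $\Delta=s\theta_1/\theta_s$.*

(ii) *If $s>t^*R$, then $\Delta=\lambda^{-1}\sqrt{2R}\,(1+O(1/s))$, uniformly in the type.*

(iii) *For all types,*
$$\Delta<\frac{2s}\pi\arccos\Big(1-\frac1s\Big)\le\frac{2\sqrt2}3\sqrt s.$$
*The middle expression is the supremum of $\Delta$ over the types of length $s$. It is asymptotic to $\frac{2\sqrt2}{\pi}\sqrt s$.*

*Proof* We have $\Delta=R\theta_1/\min_j\psi(\theta_j)$, so Lemma 1(b) gives (i). In case (ii) some $j/R$ is within $1/R$ of $t^*$, and $R\theta_1=\sqrt{2R}\,(1+O(1/s))$. For (iii), $\Delta$ strictly increases with $R$ by Lemma 1(a), and its limit as $R\to s$ is found from (i). The second inequality is an equality at $s=2$, and $\sqrt s\arccos(1-1/s)=2\sqrt s\arcsin(1/\sqrt{2s})$ decreases. ∎

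## 5 Embeddings of Large Scale

In this section we prove Lemma 3. Every numerical inequality below is an evaluation of elementary functions at a specified point.

Suppose that $m<\mu_0\le\pi/s$ and $F_{j,\beta}(\mu_0)\le0$ for all admissible pairs. Direct substitution gives $F_{k,\beta}(m)=0$ for every $\beta$. Since $\varepsilon(\mu)/\mu^2$ decreases, Lemma 1(c) shows that for an admissible pair
$$F_{j,\beta}(\mu)/\mu^2\ \text{ strictly increases for }\ 0<\mu\le\min(\xi/j,\pi/s). \tag{8}$$
Also $\varepsilon(\mu_0)\le\mu_0^2/(Rm^2)\le R\mu_0^2/\lambda^2$ by (3). Let $j_0$ be the least $j$ for which $(j,0)$ is admissible. We obtain
$$g(j\mu_0)\le G(j/R)\quad\text{for } j_0\le j\le s,\qquad\text{where } G(t)=\frac{t-1}{\lambda^2t^2}. \tag{9}$$
The function $G$ increases on $(0,2]$.

**Step 1.** *We have $k\ge j_0$ and $k\mu_0>\xi$.*

For the first claim we may assume $k<s$, so that $s\ge3$. If $R\ge5/2$, then (3) gives $4k>5R\ge s+3R$, as required. If $R<5/2$, then $s\le4$, and (3) gives $k=s-1$. We then need $s-R\ge4/3$. This holds for $s=4$ and for the cube with $s=3$. The other types with $s=3$ have $R\ge5/3$. For them Lemma 1(a) gives $\theta_3/\theta_2<1.41<3/2$, contrary to $k<s$.

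The second claim follows from (8), because $F_{k,0}(m)=0\ge F_{k,0}(\mu_0)$.

**Step 2.** *If $j_0<s$, then $j_0\le k-1$ and $(k-1)\mu_0\le\xi$.*

Suppose first that $j_0\mu_0>\xi$. Put $\ell=s-j_0\ge1$ and $v=j_0-R\ge0$. Then $s=R+v+\ell$, and the minimality of $j_0$ gives $3v<\ell+4$. Since $\xi<j_0\mu_0\le\pi j_0/s$, we have $s>4\ell$ and $g(\pi j_0/s)\le g(j_0\mu_0)$. So (9) gives
$$0.775<\cos(\pi\ell/s)\le5.19\,Rv/s^2.$$
This fails in each of the possible cases:

- If $\ell\ge2$, then $s>R+2v$. So $Rv\le s^2/8$, and the right side is below $0.65$.
- If $\ell=1$ and $s\ge6$, then $s>R+8v/5$. So $Rv\le5s^2/32$, and the right side is below $0.82<\cos(\pi/6)$.
- If $\ell=1$ and $s=5$, then $Rv=R(4-R)\le15/4$. The right side is below $0.78<\cos(\pi/5)$.

Thus $j_0\mu_0\le\xi$, and $j_0<k$ by Step 1.

Now suppose that $(k-1)\mu_0>\xi$. Choose $j$ with $j_0<j\le k-1$ and $(j-1)\mu_0\le\xi<j\mu_0$. From $3/4<j/s<1$ we get $j\ge4$. By (3) and (9),
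$$g(j\mu_0)\le G(1.69)<0.127<g(2.55),$$
so $j\mu_0>2.55$. Put $\sigma=1-1/j\in[3/4,1)$. Then (9) for $j-1$ gives $g(2.55\sigma)<G(1.69\sigma)$, whence
$$-\cos(2.55\sigma)<1.2\,(1.69\sigma-1).$$
The left side is concave on $[3/4,1]$ and the right side is linear. The opposite inequality holds at both endpoints: $0.335>0.321$ and $0.830>0.828$. This is a contradiction.

**Step 3.** *If $k=s$, then $A$ is not a cube, $j_0<s$, and either $s\ge5$, or the type is $(2,2,2,a)$ with $a\ge4$, or it is $(2,2,3,a)$ with $a\ge7$.*

Here $\theta_s=sm<\pi$, so $A$ is not a cube and $b<1$. Put
$$U=\frac{s-R_b}{1-b}=\sum_ip_i\frac{b_i-b}{1-b}\le\sum_{i<s}\frac1{a_i}<s-R,\qquad \eta=\varepsilon(\pi/s)=1-\cos\frac{\pi\theta_1}{\theta_s}.$$
By Lemma 1(a), the derivative $F_{s,b}'(\mu)=s\sin s\mu-(s-R_b)\Delta\sin\Delta\mu$ can change sign only from plus to minus. Since $F_{s,b}(m)=0\ge F_{s,b}(\mu_0)$, it follows that $F_{s,b}(\pi/s)\le0$. This means
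$$U\eta\ge1.$$
The quantity $\eta$ strictly increases with $R$. Comparison with $R=s$ gives $\eta<2(2s-1)/s^2$.

- If $s=2$, then $U\eta<\frac12\cdot\frac32$, which is impossible.
- If $s=3$ and $a_2\ge3$, then $U\eta<\frac56\cdot\frac{10}9$. If $s=3$ and $a_2=2$, then $U\le1$ and $R<2$, so $\eta<1$. Both cases are impossible.
- If $s\ge5$, then $s-R>U>25/18>4/3$.
- If $s=4$, then $U>8/7$, so $R<20/7$ and $\eta<0.799$. Hence $U>5/4$, and the type is $(2,2,2,a)$ or $(2,2,3,a)$. The type $(2,2,2,3)$ is excluded, since it has $U=3/2$ and $\eta<0.66$. For $(2,2,3,a)$ we have $U=1+\frac{1-2b}{3(1-b)}$, which forces $a\ge7$. All the remaining types have $s-R>4/3$.

In every possible case $s-R>4/3$, so $j_0<s$.

**Step 4.** *We have $k\ge4$ and $(k-1)\mu_0\le\xi$. There is $\beta<1$ such that $(k,\beta)$ and $(k-1,\beta)$ are admissible and*
$$V:=\frac{k-R_\beta}{1-\beta}\le\frac{k-1}2.$$
*If $2R\ge k+1$, we can take $\beta=0$.*

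If $k<s$, Step 1 gives $j_0<s$ and $3/4<k/s<1$, so $k\ge4$. If $k=s$, then $j_0<s$ and $k\ge4$ by Step 3. So Step 2 applies in both cases. This settles everything when $2R\ge k+1$.

Otherwise $k=s$ and $\delta:=2R-s=\sum(1-2/a_i)$ lies in $(0,1)$. Put $\beta=(1-\delta)/(1+\delta)$. From $\delta\ge1-2/a_s$ we get $\beta\le b$. Moreover,
$$s-R_\beta=(s-1)\frac{\delta}{1+\delta},\qquad V=\frac{s-1}2.$$
It remains to check that $(s-1,\beta)$ is admissible.

For $s=4$, Step 3 and $\delta<1$ leave only the types $(2,2,2,a)$ with $a\ge4$. Then $\beta=b$, and the pair is the exceptional one.

For $s\ge5$ we need $s-R_\beta\ge4/3$. This holds if $\delta\ge1/2$. The only smaller value is $\delta=1/3$, and then it holds for $s\ge7$. For $\delta=1/3$ and $s=5,6$, the ratios $\theta_s/\theta_{s-1}$ are $1.258\ldots>5/4$ and $1.224\ldots>6/5$, contrary to $k=s$.

**Step 5.** *The pairs $(k,\beta)$ and $(k-1,\beta)$ give a contradiction.*

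Since $F_{k,\beta}(m)=0\ge F_{k,\beta}(\mu_0)$, there is $\mu\in[m,\mu_0]$ with $F_{k,\beta}(\mu)=0$ and $F'_{k,\beta}(\mu)\le0$. By (8) and Step 4, $F_{k-1,\beta}(\mu)\le0$. Put
$$x=k\mu,\qquad C=-\cos x,\qquad e=\varepsilon(\mu),\qquad \kappa=\Delta\mu\cot\frac{\Delta\mu}2,\qquad H(t)=\cos\Big(t-\frac tk\Big)-\cos t.$$
The three relations become
$$C-\beta=(1-\beta)Ve>0,\qquad x\sin x\le\kappa(C-\beta),\qquad e\le H(x). \tag{10}$$
In particular $x>\pi/2$ and $T(x)\le\kappa$. The inequality $t\cot t\le1-\frac13\sin^2t$ on $(0,\pi/2]$ gives $\kappa\le2-e/3$.

Let $X\in(\pi/2,\pi)$ satisfy $T(X)\ge\kappa$. Then $x\ge X$, and (10) gives
$$\frac1{Ve}=1+\frac{1-C}{C-\beta}\le1+\frac{\kappa\cot(x/2)}x\le1-\tan X\cot\frac X2=\frac1{|\cos X|}.$$
We have shown that
$$T(X)\ge\kappa\quad\Longrightarrow\quad x\ge X\ \text{ and }\ Ve\ge|\cos X|. \tag{11}$$
Taking $X=\xi$, we get
$$x\ge\xi,\qquad \kappa\le2-\frac{0.775}{3V}. \tag{12}$$

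*The case $4\le k\le8$.* Here $V\le7/2$, so $\kappa<1.93<T(2.48)$, and (11) applies with $X=2.48$.

The function $H$ decreases on $[\xi,\pi]$. To see this, write $tH'(t)=h(t)-h(t-t/k)$ with $h(t)=t\sin t$. The function $h$ is concave on $[\pi/2,\pi]$, and $h(\xi)=2|\cos\xi|<h(\pi/2)$. Hence $h(t)<h(u)$ whenever $t\ge\xi$ and $\pi/2\le u<t$, and this applies to $u=t-t/k$.

Now (10) and (11) give
$$0.789<|\cos2.48|\le Ve\le\tfrac{k-1}2H(2.48).$$
For $k=4,5,6,7,8$ the right side is less than $0.756,\ 0.775,\ 0.784,\ 0.787,\ 0.788$ respectively. This is a contradiction.

*The case $k\ge9$.* From $(k-1)m\le\theta_{k-1}$ we get $\psi((k-1)m)\ge Rm=\psi(km)$. If $km\ge2.475$, then $2.2\le(k-1)m<km$. This contradicts Lemma 1(b), because $\psi(2.2)<1.385<\psi(2.475)$.

Thus $k/R=1-\cos km<1.786$. It follows that $2R>k+1$, so $\beta=0$ and $k/V=k/(k-R)>2.27$. By (12), $\kappa\le2-0.58/k$. Since $H(x)=C(1-\cos\mu)+\sin x\sin\mu$, relations (10) give
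$$2.27<\frac kV\le\frac{kH(x)}C\le\frac{x^2}{2k}+T(x)\frac{\sin\mu}\mu.$$
We bound the right side in three cases.

- If $x\ge2.5$, it is at most $x^2/18+T(x)$. This function decreases by Lemma 1(c), and at $2.5$ it is less than $2.22$.
- If $x<2.5$ and $k\ge10$, it is at most $2+(3.125-0.58)/k<2.26$.
- If $x<2.5$ and $k=9$, then $\mu\ge\xi/9$ gives $\sin\mu/\mu<0.988$. The right side is less than $0.348+1.936\cdot0.988<2.27$.

Each case is contradictory, and Lemma 3 is proved. ∎

## 6 Numerical Results

Table 1 compares the optimal value (2) with the Euclidean optimum, with the estimate (1), and with the actual distortion of the embedding from [3]. For that embedding, records differing in the set $D$ are at the angle $\arccos\big(1-s^{-1}\sum_{i\in D}(1+b_i)\big)$. The second row is the type of the dataset ADS2 of [3].

**Table 1** Distortions for several types

| Type | Euclidean | Estimate (1) | Embedding of [3] | Optimum $\Delta$ |
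|---|---|---|---|---|
| Six domains of size 2 | 2.45 | 2.51 | 1.83 | 1.83 |
| $(2,2,3,4,5)$ | 2.24 | 2.90 | 2.07 | 1.88 |
| Ten domains of size 3 | 3.16 | 3.24 | 2.65 | 2.65 |
| One domain of size 2, nine of size 10 | 3.16 | 4.35 | 3.69 | 2.81 |

For equal domains the embedding of [3] is congruent to $\Phi$. For unequal domains its edges have different lengths, so by Theorem 3 it is not optimal. The last row shows that it can even be worse than the best Euclidean embedding.

The bound $\lambda^{-1}\sqrt s$ stated for cubes in [3, Theorem 3] cannot hold as written. For $s=6$ it equals $1.77\ldots$, while $\Delta=1.82\ldots$ In the proof given there, $\sqrt{s+1}$ should read $\sqrt{s-1}$, and the argument then yields $\lambda^{-1}s/\sqrt{s-1}$. By Corollary 1(ii), the constant $\lambda^{-1}$ is asymptotically the best possible for cubes.

## 7 Conclusions and Final Remarks

The least spherical distortion of a Hamming space depends only on the number of attributes and on $R$, and it is attained by a single configuration. Spheres of dimension above $q-1$ give no gain. Spheres of dimension below $q-1$ cannot attain the optimum, since the image of $\Phi$ spans a $q$-dimensional space. The mapping $\Phi$ can be used in the cylindrical k-means algorithm of [3] without changing the computation of centroids. Our results concern distortion only, and we make no claim about the quality of the resulting clusters.

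Theorem 3 does not extend to products of spheres. For even $s$ the cube is a product of $s/2$ four-cycles, and each four-cycle embeds isometrically into a circle. So the cube embeds into a flat torus with distortion at most $\sqrt{s/2}$. As $1/\sqrt2<\lambda^{-1}$, this is less than $\Delta$ for large $s$. We leave open the exact least distortion in products of spheres, as well as the case of weighted attributes.
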